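# The Gaussian Constant Is Unattainable for Heavy-Tailed Mean Estimation in General Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider estimation of a mean in $\mathbb R^d$ from $n$ independent, uncontaminated observations whose covariance is known to be the identity. The error is measured in a given norm. We show that heavy tails can force a strictly larger leading constant than Gaussian data do. For every failure probability $\delta$ and every $\varepsilon>0$, we construct a norm in which the minimax confidence radius is at least $\sqrt2-\varepsilon$ times the Gaussian radius, at every sample size.

Write $L=\log(1/\delta)$. When $L\to\infty$ and $L/n\to0$, the Gaussian radius is attainable to first order in all norms on $\mathbb R^d$ if and only if $d=o(L)$. A constant-factor loss also occurs for the spectral norm of $m\times m\times m$ tensors, when $m$ is large and $L$ is a large constant multiple of $m$.

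These results come from an exact formula. Suppose one vector must estimate each of $e^h$ unit linear functionals with failure probability $e^{-L}$, where $L$ and $h$ grow proportionally and are $o(n)$. Then the worst-case minimax error is $(1+o(1))(\sqrt{2L}+\sqrt{2h})/\sqrt n$. For Gaussian data the second term is absent.

## 1 INTRODUCTION

A finite covariance matrix is enough to estimate a mean at the Gaussian rate [15], and in several settings it is enough for the Gaussian constant as well. This holds on the line [5, 12] and in very high Euclidean dimension [13]. The recent paper [2] proves it in every fixed Euclidean dimension at high confidence.

The difficulty in [2] is geometric. Each projection of the mean can be estimated with the Gaussian constant, but these estimates need not be the projections of one vector. The usual way of reconciling them loses Jung's constant, and [2] shows that this loss can be avoided. We ask how far that conclusion extends: *if the covariance and the norm are both known, and the sample is arbitrarily large, can the Gaussian confidence radius always be attained?*

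Let $\mathcal P_d$ be the class of Borel probability measures on $\mathbb R^d$ with covariance $I_d$. Since the norm is arbitrary, this covers every known nonsingular covariance. Let $X_1,\dots,X_n$ be independent with law $P\in\mathcal P_d$ and mean $\mu$, and let $Z\sim\mathcal N(0,I_d)$. For a norm $\|\cdot\|$, define

$$\mathcal Q_\delta=\inf\{r:\mathbb P(\|Z\|>r)\le\delta\},$$

$$\mathcal R_{n,\delta}=\inf\Big\{r:\ \text{some }\hat\mu\text{ satisfies }\sup_{P\in\mathcal P_d}\mathbb P\big(\sqrt n\,\|\hat\mu-\mu\|>r\big)\le\delta\Big\}.$$

The sample mean has radius $\mathcal Q_\delta/\sqrt n$ for Gaussian data. By the central limit theorem, it has the same asymptotic radius for each fixed $P$. The question is whether some estimator achieves this radius uniformly in $P$. We show that in general none does.

### 1.1 Main results

Throughout, $L=\log(1/\delta)$.

**Theorem 1 (A factor $\sqrt2$).** *For every $\varepsilon,\delta\in(0,1)$ there are a dimension $d$ and a norm on $\mathbb R^d$ such that, for every $n\ge1$,*

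$$\mathcal R_{n,\delta}\ge(\sqrt2-\varepsilon)\,\mathcal Q_\delta,\qquad \inf_{\hat\mu}\sup_{P\in\mathcal P_d}\sqrt n\,\mathbb E\|\hat\mu-\mu\|\ge(\sqrt2-\varepsilon)\,\mathbb E\|Z\|.$$

*Both bounds hold already for laws with independent, three-valued coordinates.*

The norm does not depend on $n$, so the loss persists as $n\to\infty$. In this norm, heavy-tailed data require at least almost twice as many observations as Gaussian data.

The next theorem identifies the source of the loss. Call $T\subset\mathbb R^d$ a *test set* if it is finite, symmetric, spanning, and contained in the Euclidean unit ball. It defines the norm $\|x\|_T=\max_{u\in T}\langle u,x\rangle$, whose minimax radius we denote by $\mathcal R_{n,\delta}(T)$. Let $\mathcal R^{\rm dir}_{n,\delta}(T)$ be the infimum of all $r$ for which one estimator $\hat\mu\in\mathbb R^d$ satisfies

$$\mathbb P\big(\sqrt n\,\langle u,\hat\mu-\mu\rangle>r\big)\le\delta\qquad\text{for each }u\in T\text{ and each }P\in\mathcal P_d .$$

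Clearly $\mathcal R^{\rm dir}_{n,\delta}(T)\le\mathcal R_{n,\delta}(T)$. For Gaussian data, the sample mean meets the directional requirement with $r=\sqrt{2L}$, however large $T$ is.

**Theorem 2 (The cost of using a single vector).**

*(a) There are universal constants $c,C>0$ with the following property. Let $T$ be a test set with $|T|\le e^h$, put $L'=L+\log2$, and suppose that $\omega:=\sqrt{(L'+h)/n}\le c$. Then*

$$\mathcal R^{\rm dir}_{n,\delta}(T)\le(1+C\omega)\big(\sqrt{2L'}+\sqrt{2h}\big),$$

$$\mathcal R_{n,\delta}(T)\le(1+C\omega)\big(\sqrt{2(L'+h)}+\sqrt{2h}\big).$$

*(b) Fix $a>0$ and $\varepsilon\in(0,1)$. For all sufficiently large $h$ there is a test set $T$ with $|T|\le e^h$, in dimension $O_{a,\varepsilon}(h)$, such that for $L=ah$ and every $n\ge1$,*

$$\mathcal R^{\rm dir}_{n,\delta}(T)\ge(1-\varepsilon)\big(\sqrt{2L}+\sqrt{2h}\big).$$

Consequently, if $a>0$ is fixed, $L=ah\to\infty$ and $h/n\to0$, then

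$$\sup_{|T|\le e^h}\mathcal R^{\rm dir}_{n,\delta}(T)=(1+o(1))\big(\sqrt{2L}+\sqrt{2h}\big),$$

where the supremum runs over all dimensions. The Gaussian radius of the entire norm $\|\cdot\|_T$ is at most $\sqrt{2L+2h}$. At $L=h$ these two expressions differ by the factor $\sqrt2$.

We next determine the dimension at which a loss first becomes possible.

**Theorem 3 (Dimension threshold).**

*(a) If $L\to\infty$, $L/n\to0$ and $d/L\to0$, then $\mathcal R_{n,\delta}\le(1+o(1))\mathcal Q_\delta$ uniformly over all norms on $\mathbb R^d$.*

*(b) There is a universal $c>0$ such that the following holds for every $\alpha>0$. For all sufficiently large $L$ and every $d\ge\alpha L$, some norm on $\mathbb R^d$ satisfies*

$$\mathcal R_{n,\delta}\ge\big(1+c\min\{\alpha,1\}\big)\mathcal Q_\delta\qquad\text{for every }n\ge1.$$

Finally, the loss occurs in a standard norm. The spectral, or injective, norm of $x\in\mathbb R^{m\times m\times m}$ is the supremum of $\langle x,u_1\otimes u_2\otimes u_3\rangle$ over Euclidean unit vectors $u_1,u_2,u_3$.

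**Theorem 4 (Tensor spectral norm).** *Fix $a\ge6$ and let $L=am$. For the spectral norm on $\mathbb R^{m\times m\times m}$,*

$$\liminf_{m\to\infty}\ \inf_{n\ge1}\frac{\mathcal R_{n,\delta}}{\sqrt m}\ge\sqrt{2a}+1,\qquad \frac{\mathcal Q_\delta}{\sqrt m}\le\sqrt{2a}+C\,\frac{\log a}{\sqrt a},$$

*where $C$ is universal. For every sufficiently large fixed $a$, the ratio $\mathcal R_{n,\delta}/\mathcal Q_\delta$ therefore stays bounded away from one as $m\to\infty$.*

We do not claim that $\sqrt2$ is the largest possible ratio, and our lower bounds do not apply to the Euclidean norm.

### 1.2 Related work

Lugosi and Mendelson [16] studied heavy-tailed mean estimation in general norms. Depersin and Lecué [9] showed that the Gaussian mean width $\mathbb E\|Z\|$ is a necessary part of the error. Bartl and Mendelson [3] used generic chaining to obtain uniform estimates on the scale of the Gaussian width. These results hold up to constant factors. Aden-Ali, Cherapanamjeri, Høgsgaard, Larsen and Zhivotovskiy [1] found a non-Gaussian obstruction for $\ell_p$ norms, which gives a small-sample branch of the minimax rate. The obstruction studied here is present at all sample sizes.

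Sharp constants on the line are due to Catoni [5] and Lee and Valiant [12]. Van Parys and Zwart [21] determine exact error exponents for symmetric moment classes. Gupta, Hopkins and Price [11] isolated the role of Jung's constant in higher dimensions and proved that it is unavoidable under adversarial contamination. Our lower bounds use no contamination.

The closest work is [2], which obtains the Gaussian Euclidean radius in fixed dimension without knowing the covariance. Theorem 3(a) assumes a known covariance, but allows any norm and $d=o(L)$. Rubtsov [18] reports that the best Euclidean multiplier of $\sqrt{2L}$ tends to one exactly when $d=o(L)$ and $L=o(n)$. Gaussian data already exceed that benchmark when $d\asymp L$. Theorem 3(b) compares with the full Gaussian quantile, so it measures the effect of heavy tails alone.

Several ingredients come from elsewhere. The counting in Section 3 is the sphere-packing argument for list decoding [10, 19], applied to a very noisy binary channel. Section 4 combines Catoni's logarithm of a quadratic [5] with exponential weights, centered in the manner of Blackwell's approachability condition [4, 6]. Its scalar inequality is a two-point counterpart of the weighted geometric mean bounds in [2]. It reduces to Catoni's inequality at $\kappa=1$ and to one of Delyon [8] as $\kappa\to0$. Section 5 uses the standard high-temperature expansion of a second moment.

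To the best of our knowledge, Theorem 1 is the first constant-factor separation from the Gaussian radius that survives $n\to\infty$ for independent, uncontaminated data with known covariance and known norm.

### 1.3 Construction outline

The norm in the lower bound is the maximum of two norms. The first measures correlation with the words of a random code. The second measures the sum of the largest few coordinates. The mean is a multiple of a codeword, and the sample reveals noisy signs of that codeword on a small set $S$ of coordinates.

The second norm prevents an accurate estimate from having large entries on $S$. The estimate must therefore correlate with the codeword outside $S$. When many codewords fit the observations equally well, their entries outside $S$ average to nearly zero, and no vector correlates with almost all of them. Thus the estimator has to narrow the codeword down to a short list. With Gaussian data, the sample mean is accurate without doing any decoding.

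Section 2 introduces the distributions, and Section 3 proves Theorems 1 and 2(b). Section 4 constructs the matching estimator and proves Theorems 2(a) and 3. Section 5 treats tensors.

## 2 SPARSE LAWS AND PRODUCT EXPERIMENTS

### 2.1 Sparse laws with identity covariance

Fix integers $n\ge1$ and $1\le N\le d/2$, and a number $\gamma\in(0,1/2]$. Put $p=N/d$ and $q=p/n$. For $\xi\in\{-1,1\}^d$, let $B$ have independent coordinates with

$$\mathbb P(B_j=\xi_j)=\frac{q(1+\gamma)}2,\qquad\mathbb P(B_j=-\xi_j)=\frac{q(1-\gamma)}2,\qquad\mathbb P(B_j=0)=1-q.$$

Let $P_\xi$ be the law of $B/\sqrt{q(1-q\gamma^2)}$. Its covariance is $I_d$, and its mean $\mu_\xi$ satisfies

$$\sqrt n\,\mu_\xi=\rho\,\frac{\xi}{\sqrt d},\qquad\rho=\gamma\sqrt{\frac N{1-q\gamma^2}}\ge\gamma\sqrt N.\tag{1}$$

View the sample as an $n\times d$ array. Let $\mathcal E$ be the event that it has exactly $N$ nonzero entries, all in different columns. On $\mathcal E$, let $S$ be the set of these columns and let $y\in\{-1,1\}^S$ record the signs of the entries.

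**Lemma 2.1 (Reduction to noisy signs).** *The probability of $\mathcal E$ does not depend on $\xi$, and*

$$\mathbb P(\mathcal E)\ge\frac{e^{-2pN}}{d+1}.$$

*Given $\mathcal E$, the set $S$ is a uniform $N$-subset of $\{1,\dots,d\}$. Given also $S$, the products $y_j\xi_j$, $j\in S$, are independent signs with mean $\gamma$. The rows containing the nonzero entries are independent of $(S,y)$, and their law does not depend on $\xi$.*

*Proof.* Each entry is nonzero with probability $q$, independently of the others and regardless of $\xi$. This gives every assertion except the bound. Since $(1-q)^n\ge1-p$,

$$\mathbb P(\mathcal E)=\binom dN(nq)^N(1-q)^{nd-N}\ge\binom dNp^N(1-p)^{d-N}\,(1-p)^N.$$

The binomial probability on the right is at least $1/(d+1)$, because $N$ is a mode of $\mathrm{Bin}(d,p)$. Finally, $1-p\ge e^{-2p}$ for $p\le1/2$. ∎

To bound a failure probability on $\mathcal E$ from below, we may condition on the rows. We can then regard $z=\sqrt n\,\hat\mu$ as a function of $(S,y)$.

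Let $\mathrm{kl}(\beta,\gamma)$ denote the relative entropy of a sign with mean $\beta$ with respect to a sign with mean $\gamma$. Taylor's formula gives

$$\mathrm{kl}(\beta,\gamma)=(1+o(1))\,\frac{(\gamma-\beta)^2}2\qquad(\beta,\gamma\to0).\tag{2}$$

For fixed $\beta,\gamma\in(-1,1)$ and $A=\lfloor(1+\beta)N/2\rfloor$, Stirling's formula gives

$$b_N(\gamma):=\binom NA\Big(\frac{1+\gamma}2\Big)^A\Big(\frac{1-\gamma}2\Big)^{N-A}=e^{-N\mathrm{kl}(\beta,\gamma)+o(N)}.\tag{3}$$

### 2.2 Products and the Gaussian benchmark

Consider an experiment with a finitely supported prior, in which each decision fails for a specified set of parameters. Its *Bayes failure probability* is the least failure probability of any decision rule, averaged over the prior.

**Lemma 2.2 (Product experiments).** *Take $J$ independent experiments with independent priors and Bayes failure probabilities $b_1,\dots,b_J$. Allow every decision to use all of the data. Then all decisions succeed with probability at most $\prod_j(1-b_j)$, and all fail with probability at least $\prod_jb_j$.*

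*Proof.* Let $b_j(x_j)$ be the least posterior failure probability in experiment $j$, given its data $x_j$. Then $b_j=\mathbb E\,b_j(x_j)$. Given all of the data, the parameters are independent and the decisions are fixed. The two conditional probabilities are therefore at most $\prod_j(1-b_j(x_j))$ and at least $\prod_jb_j(x_j)$, respectively. Take expectations and use the independence of the $x_j$. ∎

For a test set $T$, the standard bounds on Gaussian maxima give

$$\mathcal Q_\delta\le\sqrt{2(\log|T|+L)},\qquad\mathbb E\|Z\|_T\le\sqrt{2\log|T|}.\tag{4}$$

## 3 A SPHERE-PACKING LOWER BOUND

**Proposition 3.1.** *Fix $a>0$ and $\varepsilon\in(0,1)$. For all sufficiently large $h$ there are a dimension $d\le C_{a,\varepsilon}h$ and a test set $T\subset\mathbb R^d$ with $|T|\le e^h$ such that the following holds. Put*

$$r=(1-\varepsilon)(1+\sqrt a)\sqrt{2h}.$$

*For every $n\ge1$ there is a finite family of laws of the form $P_\xi$ for which:*

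*(i) under the uniform prior on the family, every estimator satisfies*
$$\mathbb P\big(\sqrt n\,\|\hat\mu-\mu\|_T>r\big)>e^{-ah};$$

*(ii) for every estimator, some law in the family and some $u\in T$ satisfy*
$$\mathbb P\big(\sqrt n\,\langle u,\hat\mu-\mu\rangle>r\big)>e^{-ah}.$$

Part (ii) proves Theorem 2(b).

*Proof.* **1. Parameters.** Put $\eta=\varepsilon/3$ and $\gamma=(1+\sqrt a)\beta$. By (2), we can fix $\beta>0$ so small that $\gamma\le1/2$ and

$$\mathrm{kl}(\beta,0)\le(1+\eta)\frac{\beta^2}2,\qquad\mathrm{kl}(\beta,\gamma)\le(1+\eta)\frac{a\beta^2}2.\tag{5}$$

Next fix an integer $s\ge64/\eta^2$ such that

$$\frac2{s^2}+\frac{\log(2es^3)}s\le\eta\min\{1,a\}\frac{\beta^2}2.\tag{6}$$

For a large integer $k$, set

$$N=sk,\qquad d=s^3k,\qquad H=\frac{N\beta^2}2.$$

Thus $p=s^{-2}$. All limits below are taken as $k\to\infty$, and they are uniform in $n$.

Let $U$ be the set of vectors with exactly $k$ nonzero coordinates, each equal to $\pm k^{-1/2}$. It is a test set with $|U|=2^k\binom dk\le(2es^3)^k$. The quantity $\sqrt k\,\|x\|_U$ is the sum of the $k$ largest values of $|x_j|$. Splitting coordinates into groups of size $k$ shows that, whenever $|S|=N$,

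$$\frac1{\sqrt d}\sum_{j\in S}|x_j|\le s^{-1/2}\|x\|_U,\qquad\frac1{\sqrt d}\sum_{j=1}^d|x_j|\le s^{3/2}\|x\|_U.\tag{7}$$

**2. A code with balanced lists.** Let $A=\lfloor(1+\beta)N/2\rfloor$, $\pi=b_N(0)$ and $M=\lceil d^2/\pi\rceil$. Draw $\xi_1,\dots,\xi_M$ independently and uniformly from $\{-1,1\}^d$. For an $N$-set $S$ and $y\in\{-1,1\}^S$, define the list

$$\Lambda(S,y)=\{i:\ \xi_{ij}=y_j\text{ for exactly }A\text{ indices }j\in S\}.$$

Call $(S,y)$ *balanced* if

$$|\Lambda(S,y)|\ge\frac{M\pi}2\qquad\text{and}\qquad\Big|\sum_{i\in\Lambda(S,y)}\xi_{ij}\Big|\le\frac{M\pi}{2s^2}\quad\text{for all }j\notin S.$$

Fix $(S,y)$. The size of its list is $\mathrm{Bin}(M,\pi)$. Membership in the list depends only on the coordinates in $S$, so each displayed sum has mean zero and variance $M\pi$. By Chebyshev's inequality, the pair is unbalanced with probability at most

$$\frac{4+4ds^4}{M\pi}\le\frac{4+4ds^4}{d^2}\le\frac12$$

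for large $k$. Hence there is a code for which at least half of all pairs $(S,y)$ are balanced. Fix such a code and put

$$v_i=\xi_i/\sqrt d,\qquad T=U\cup\{\pm v_1,\dots,\pm v_M\}.$$

Neither the code nor $T$ depends on $n$. By (3), (5) and (6),

$$\log|T|\le(1+\eta)H+o(N)\le(1+3\eta)H\tag{8}$$

for large $k$. Our family is $P_{\xi_1},\dots,P_{\xi_M}$. By (1), its rescaled means are $\rho v_1,\dots,\rho v_M$.

**3. Every vector fails on part of a balanced list.** Say that $z\in\mathbb R^d$ *fails for $i$* if

$$\max_{u\in U\cup\{-v_i\}}\langle u,z-\rho v_i\rangle>(1-\eta)\rho.\tag{9}$$

Let $\Lambda$ be the list of a balanced pair $(S,y)$. We claim that every $z$ fails for at least a fraction $f_0=\eta/(6s^{3/2})$ of the indices in $\Lambda$.

If $z$ does not fail for $i$, then

$$\|z\|_U\le2\rho\qquad\text{and}\qquad\langle v_i,z\rangle\ge\eta\rho.$$

We may therefore assume $\|z\|_U\le2\rho$, since otherwise $z$ fails for every index. Let $\bar v$ be the average of $v_i$ over $\Lambda$. Its coordinates have absolute value at most $d^{-1/2}$ on $S$, and at most $s^{-2}d^{-1/2}$ outside $S$. By (7),

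$$\langle\bar v,z\rangle\le2\rho\big(s^{-1/2}+s^{-2}s^{3/2}\big)=\frac{4\rho}{\sqrt s}\le\frac{\eta\rho}2.$$

The second inequality in (7) also gives $\langle v_i,z\rangle\ge-2s^{3/2}\rho$ for every $i$. If $z$ fails for a fraction $f$ of $\Lambda$, it follows that

$$(1-f)\eta-2fs^{3/2}\le\eta/2.$$

Hence $f\ge\eta/(2\eta+4s^{3/2})\ge f_0$, as claimed.

**4. Counting failures.** Let the index $i$ be uniform and condition on $\mathcal E$. For $i\in\Lambda(S,y)$, the probability of $y$ given $i$ and $S$ equals

$$w=\Big(\frac{1+\gamma}2\Big)^A\Big(\frac{1-\gamma}2\Big)^{N-A}.$$

On average over $S$, at least $2^N/2$ sign vectors $y$ give a balanced pair. For each of them, $z(S,y)$ fails for at least $f_0M\pi/2$ members of the list. The conditional probability of (9) is thus at least

$$\frac{2^N}2\cdot\frac1M\cdot\frac{f_0M\pi}2\cdot w=\frac{f_0}4\,b_N(\gamma).$$

Let $b_*=f_0\,b_N(\gamma)\,\mathbb P(\mathcal E)/4$ be the resulting unconditional bound. Lemma 2.1, together with (3), (5) and (6), yields

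$$-\log\frac{b_*}{|U|+1}\le(1+2\eta)aH+o(N)<(1+3\eta)aH\tag{10}$$

for large $k$.

**5. Choice of $k$.** Given $h$, take the largest $k$ with $(1+3\eta)H\le h$. Then $d=2s^2H/\beta^2\le C_{a,\varepsilon}h$, and $|T|\le e^h$ by (8). For large $h$ we also have $H\ge h/(1+4\eta)$. By (1),

$$(1-\eta)\rho\ge(1-\eta)(1+\sqrt a)\sqrt{2H}\ge(1-3\eta)(1+\sqrt a)\sqrt{2h}=r.$$

Event (9) therefore implies $\sqrt n\,\|\hat\mu-\mu\|_T>r$, and (10) proves (i). For (ii), choose an index $i$ for which (9) has probability at least $b_*$. One of the $|U|+1$ directions in (9) then has failure probability at least $b_*/(|U|+1)>e^{-ah}$. ∎

### 3.1 Proof of Theorem 1

*Proof.* Apply Proposition 3.1 with $a=1$ and with $\varepsilon/2$ in place of $\varepsilon$, so that $r=(1-\varepsilon/2)\,2\sqrt{2h}$. Take $J=\lceil he^h\rceil$ independent copies of the resulting experiment, and use the norm

$$\|(x_1,\dots,x_J)\|=\max_{j\le J}\|x_j\|_T.$$

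The product laws have independent, three-valued coordinates and identity covariance. By Lemma 2.2, every estimator satisfies

$$\mathbb P\big(\sqrt n\,\|\hat\mu-\mu\|\le r\big)\le(1-e^{-h})^J\le e^{-h}$$

under the product prior. Once $1-e^{-h}>\delta$, this gives $\mathcal R_{n,\delta}\ge r$. It also bounds the rescaled minimax expected error from below by $(1-e^{-h})r$.

The norm is defined by a test set with at most $(h+1)e^{2h}$ elements. By (4), both $\mathcal Q_\delta$ and $\mathbb E\|Z\|$ are at most $(1+o(1))\,2\sqrt h$ as $h\to\infty$. Since $r/(2\sqrt h)=\sqrt2\,(1-\varepsilon/2)>\sqrt2-\varepsilon$, any sufficiently large $h$ proves both assertions for all $n$. ∎

## 4 THE ESTIMATOR AND THE DIMENSION THRESHOLD

The estimator keeps one robust score for each direction in $T$. It adds a common quadratic term to all of these scores, which ensures that a single linear functional stays nearly below them. The following inequality determines the coefficients.

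**Lemma 4.1 (Centered quadratic inequality).** *Let $\kappa>0$, $c_1=(2+\kappa)/6$ and $c_2=(1+2\kappa)/6$. If $\mathbb EW=0$ and $\mathbb EW^2=V<\infty$, then*

$$\mathbb E\big(1+W+c_1W^2+c_2V\big)^{-\kappa}\le1.$$

*Proof.* Put $g(t)=1+t+c_1t^2$ and $\tilde g(t)=1-\kappa t+\kappa c_2t^2$. Both have negative discriminant, so both are positive. The identities $2(c_1+c_2)=1+\kappa$ and $(2+\kappa)c_2=(1+2\kappa)c_1$ give

$$\frac{d}{dt}\big(\kappa\log g+\log\tilde g\big)=\frac{2\kappa(1+\kappa)c_1c_2\,t^3}{g(t)\tilde g(t)}.$$

The function being differentiated is thus minimized at zero, where it vanishes. Hence $g^{-\kappa}\le\tilde g$.

Let $D=1+c_2V\ge1$. Since $D+t+c_1t^2\ge D\,g(t/D)$, the expectation in the lemma is at most

$$D^{-\kappa}\,\mathbb E\,\tilde g(W/D)=D^{-\kappa}\Big(1+\kappa\frac{D-1}{D^2}\Big)\le D^{-\kappa}(1+\kappa\log D)\le1.\qquad∎$$

**Proposition 4.2.** *Let $T$ be a test set with $|T|\le e^h$, and let $t,\sigma>0$. There is an estimator $\hat\theta$ with the following property. If $Y_1,\dots,Y_n$ are independent with mean $\theta$, and $\mathbb E\langle u,Y_i\rangle^2\le\sigma^2$ for all $i$ and all $u\in T$, then for each $u\in T$,*

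$$\mathbb P\Big(\sqrt n\,\langle u,\hat\theta-\theta\rangle>\sigma\big(\sqrt{2t}+\sqrt{2h}\big)\Big)\le e^{-t}.$$

*Proof.* **1. Construction.** Set $\lambda=\sigma^{-1}\sqrt{2t/n}$ and $\kappa=\sqrt{h/t}$, and take $c_1,c_2$ from Lemma 4.1. Start with $F_0(u)=0$. Given the scores $F_i$, let $z_i$ minimize

$$\Psi_i(z)=\sum_{u\in T}\exp\big\{\kappa\big(\lambda\langle u,z\rangle-F_i(u)\big)\big\}.$$

Because $T$ is symmetric and spanning, $\Psi_i$ is strictly convex and coercive. Its minimizer is therefore unique and depends continuously on the scores. Let $w_i(u)$ be the summand at $z_i$ divided by $\Psi_i(z_i)$. Stationarity gives

$$\sum_{u\in T}w_i(u)\,u=0.\tag{11}$$

On observing $Y_{i+1}$, put $W(u)=\lambda\langle u,Y_{i+1}\rangle$ and $V=\sum_uw_i(u)W(u)^2$, and update

$$F_{i+1}(u)=F_i(u)+\log\big(1+W(u)+c_1W(u)^2+c_2V\big).$$

The estimator is $\hat\theta=z_n/n$.

**2. A deterministic bound.** By (11), $W$ has mean zero under $w_i$. Lemma 4.1 gives

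$$\Psi_{i+1}(z_{i+1})\le\Psi_{i+1}(z_i)=\Psi_i(z_i)\sum_uw_i(u)\big(1+W(u)+c_1W(u)^2+c_2V\big)^{-\kappa}\le\Psi_i(z_i).$$

Thus $\Psi_n(z_n)\le\Psi_0(0)\le e^h$. For every sample and every $u\in T$, it follows that

$$\lambda\langle u,z_n\rangle\le F_n(u)+h/\kappa.\tag{12}$$

**3. Concentration of the scores.** The weights $w_i$ depend only on $Y_1,\dots,Y_i$. Hence

$$\mathbb E\big[e^{F_{i+1}(u)-F_i(u)}\mid Y_1,\dots,Y_i\big]\le1+\lambda\langle u,\theta\rangle+\frac{1+\kappa}2\lambda^2\sigma^2.$$

Use $1+x\le e^x$, iterate, and apply Markov's inequality. With probability at least $1-e^{-t}$,

$$F_n(u)\le n\lambda\langle u,\theta\rangle+\frac{1+\kappa}2n\lambda^2\sigma^2+t.$$

On this event, (12) gives

$$\langle u,\hat\theta-\theta\rangle\le\Big(\frac t{n\lambda}+\frac{\lambda\sigma^2}2\Big)+\Big(\frac h{n\kappa\lambda}+\frac{\kappa\lambda\sigma^2}2\Big)=\frac{\sigma(\sqrt{2t}+\sqrt{2h})}{\sqrt n}.\qquad∎$$

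### 4.1 Proof of Theorem 2(a)

*Proof.* We use the standard guarantee for the median of means [17]. There is a universal $C_0$ such that, for $x\ge1$ and $n_0\ge C_0x$, a real mean with variance at most one can be estimated from $n_0$ observations to within $\sqrt{C_0x/n_0}$, with failure probability at most $e^{-x}$.

Apply this in every direction $u\in T$, with $x=L'+h$ and the first $n_0=\lceil\omega n\rceil$ observations. For small $c$ we have $C_0x\le n_0\le2\omega n$. Call the estimates $m_u$, and let $\tilde\mu$ be the minimizer of $\max_{u\in T}|\langle u,z\rangle-m_u|$ with least Euclidean norm. By the union bound and the triangle inequality,

$$\|\tilde\mu-\mu\|_T^2\le4C_0\omega$$

with probability at least $1-\delta/2$.

Condition on a first subsample for which this holds. The remaining observations $Y_i=X_i-\tilde\mu$ satisfy the hypothesis of Proposition 4.2 with $\sigma^2=1+4C_0\omega$. Apply that proposition with $t=L'$, and output $\tilde\mu+\hat\theta$. Each direction fails with total probability at most $\delta$, and $\sigma\sqrt{n/(n-n_0)}\le1+C\omega$. This proves the first bound.

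For the second bound, replace $\delta$ by $\delta e^{-h}$, take a union bound over $T$, and adjust $c$ and $C$. ∎

### 4.2 Proof of Theorem 3

*Proof.* Let $\Phi$ denote the standard normal distribution function.

**(a)** Rescale the norm so that its dual unit ball $K$ has Euclidean radius one. Projecting $Z$ on a Euclidean unit vector in $K$ gives

$$\mathcal Q_\delta\ge\Phi^{-1}(1-\delta)=(1-o(1))\sqrt{2L}.$$

Fix $\eta\in(0,1)$. The volume bound [20] supplies a symmetric $\eta$-net $T$ of $K$, in the dual norm, with $|T|\le2(3/\eta)^d$. Then $\|x\|\le(1-\eta)^{-1}\|x\|_T$ for every $x$, and $\log|T|=o(L)$. Theorem 2(a) gives

$$\mathcal R_{n,\delta}\le(1+o(1))(1-\eta)^{-1}\sqrt{2L}$$

uniformly in the norm. Let $\eta$ decrease to zero.

**(b)** Use Proposition 3.1 with $a=1$ and $\varepsilon=1/10$, and let $C_1$ be its dimension constant. Put $\vartheta=\min\{\alpha/(2C_1),1/2\}$ and $h=\vartheta L$. For large $L$ we obtain a test set $T$ in dimension $d_1\le d/2$. We also obtain an experiment whose Bayes failure probability at radius $r_1=\sqrt{6h}$ exceeds $e^{-h}$.

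Add one coordinate with law $\mathcal N(\pm r_2/\sqrt n,1)$, where the sign is uniform and $\Phi(-r_2)=2e^{-(L-h)}$. Then $r_2^2=2(L-h)-O(\log L)$. Every real number is at distance at least $r_2$ from one of $\pm r_2$. The Bayes probability of a rescaled error of at least $r_2$ is therefore no smaller than the optimal testing error, which is $\Phi(-r_2)$.

Let the remaining coordinates be standard Gaussian. Put $r=\sqrt{r_1^2+r_2^2}$ and define

$$\|(x',x'',x''')\|=\max\Big\{\frac{r_1\|x'\|_T+r_2|x''|}r,\ \zeta\|x'''\|_2\Big\}.$$

Here $\zeta>0$ is so small that $\mathbb P(\zeta\|Z'''\|_2>1)\le\delta/2$. By Lemma 2.2, both of the first two components fail with probability at least $2e^{-L}>\delta$. On that event the rescaled error exceeds $r$. Hence

$$\mathcal R_{n,\delta}^2\ge r^2=2L+4h-O(\log L).$$

The first term in the norm is a maximum of at most $2e^h$ linear functionals, each of Euclidean length at most one. By (4), $\mathcal Q_\delta^2\le2(L+h+\log4)$. Consequently

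$$\frac{\mathcal R_{n,\delta}^2}{\mathcal Q_\delta^2}\ge\frac{1+2\vartheta}{1+\vartheta}-o(1)\ge\Big(1+\frac\vartheta4\Big)^2$$

for large $L$, uniformly in $n$ and $d$. ∎

## 5 THE SPECTRAL NORM OF TENSORS

For tensors, rank-one sign arrays take the place of the random code. No second norm is needed, because the spectral norm already controls both the entries and the Euclidean length:

$$\|z\|_\infty\le\|z\|,\qquad\|z\|_2\le m\|z\|.\tag{13}$$

The second inequality holds because each of the $m^2$ fibers along one axis has Euclidean length at most $\|z\|$.

Let $d=m^3$ and $\xi=\xi^{(1)}\otimes\xi^{(2)}\otimes\xi^{(3)}$, where the factors are independent and uniform in $\{-1,1\}^m$. The next lemma shows that weak observations give little information about the unobserved entries.

**Lemma 5.1 (Unobserved entries).** *Let $S$ be a uniform $N$-subset of the $d$ positions, and let $y$ be uniform in $\{-1,1\}^S$. Suppose $N\beta^2=\lambda^2m$ with $0<\lambda<1$, and define*

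$$g_j(S,y)=\mathbb E_\xi\Big[\xi_j\prod_{l\in S}(1+\beta y_l\xi_l)\Big].$$

*Then*

$$\mathbb E\sum_{j\notin S}g_j(S,y)^2\le C_\lambda:=\sum_{\ell\ge4}\ell^3\lambda^{2\ell-2}<\infty.$$

*Proof.* Call a set of positions *even* if, along each of the three axes, every index occurs an even number of times. The expected product of $\xi$ over a set equals one if the set is even, and zero otherwise. Expanding the product and applying Parseval's identity gives, for $j\notin S$,

$$\mathbb E_y\,g_j^2=\sum_{G\subset S}\beta^{2|G|}\,\mathbf 1\{G\cup\{j\}\text{ is even}\}.$$

We have $\mathbb P(G\subset S)\le(N/d)^{|G|}$ and $\beta^2N/d=\lambda^2/m^2$. If $N_\ell$ denotes the number of even sets of size $\ell$, then

$$\mathbb E\sum_{j\notin S}g_j^2\le\sum_{\ell\ge1}\ell\,N_\ell\,(\lambda^2/m^2)^{\ell-1}.\tag{14}$$

A nonempty even set has even size. That size is at least four, since its elements are distinct.

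For even $\ell\ge4$, let $E_\ell$ count the words of length $\ell$ over $m$ letters in which every letter occurs an even number of times. Pairing equal letters gives $E_\ell\le(\ell-1)!!\,m^{\ell/2}$. Since $((\ell-1)!!)^2\le\ell!$, we obtain $E_\ell^2\le\ell!\,m^\ell$. Using also $E_\ell\le m^\ell$ and $(\ell-1)!!\le\ell^{\ell/2}$, we get

$$E_\ell\le m^\ell\min\{1,\ell/m\}^{\ell/2}\le\ell^2m^{\ell-2}.$$

Therefore $N_\ell\le E_\ell^3/\ell!\le\ell^2m^{2\ell-2}$. Substituting this into (14) proves the lemma. ∎

### 5.1 Proof of Theorem 4

*Proof.* **1. The experiment.** Fix $\eta\in(0,1)$ and put $\lambda=1-\eta$. For an integer $K$, let

$$N=Km,\qquad\beta=\frac\lambda{\sqrt K},\qquad\gamma=\frac{\lambda(1+\sqrt{2a})}{\sqrt K}.$$

By (2), $K\,\mathrm{kl}(\beta,\gamma)\to\lambda^2a$ as $K\to\infty$. Fix $K$ so large that $\gamma\le1/2$ and $K\,\mathrm{kl}(\beta,\gamma)<a$.

Use the laws $P_\xi$ with the rank-one prior above, and put $v=\xi/\sqrt d$. Then $v$ is a rank-one tensor with $\|v\|=\|v\|_2=1$. By (1), the rescaled mean is $\rho v$, where $\rho\ge\lambda(1+\sqrt{2a})\sqrt m$.

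Condition on $\mathcal E$ and write the rescaled estimator as $z(S,y)$. Let $\tilde z=z$ if $\|z\|\le2\rho$, and let $\tilde z=0$ otherwise. In either case, the event

$$\mathcal F=\{\langle v,\tilde z\rangle<\eta\rho\}$$

implies $\|z-\rho v\|>(1-\eta)\rho$.

**2. Failure under a weaker signal.** Let $\mathbb P_\beta$ be the conditional law of $(\xi,S,y)$ with $\gamma$ replaced by $\beta$. Given $\xi$ and $S$, the density of $y$ relative to the uniform law is $\prod_{l\in S}(1+\beta y_l\xi_l)$.

Bound the coordinates in $S$ by the first inequality in (13). Bound the others by the second inequality, Cauchy–Schwarz and Lemma 5.1. This gives

$$\mathbb E_\beta\langle v,\tilde z\rangle\le\frac{2\rho N+2\rho m\sqrt{C_\lambda}}{m^{3/2}}\le\frac{\eta\rho}2$$

for large $m$. Since $\langle v,\tilde z\rangle\ge-2\rho$ always, it follows that $\mathbb P_\beta(\mathcal F)\ge\eta/6$.

**3. Change of measure.** The log-likelihood ratio of $\mathbb P_\beta$ to the true conditional law is a sum of $N$ independent bounded terms. Under $\mathbb P_\beta$, each term has mean $\mathrm{kl}(\beta,\gamma)$. By Chebyshev's inequality, the sum is at most $N\mathrm{kl}(\beta,\gamma)+N^{2/3}$ with probability $1-o(1)$. As in the proof of Stein's lemma [7], this gives

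$$\mathbb P(\mathcal F\mid\mathcal E)\ge\big(\eta/6-o(1)\big)\,e^{-N\mathrm{kl}(\beta,\gamma)-N^{2/3}}.$$

Lemma 2.1 gives $\mathbb P(\mathcal E)\ge e^{-o(m)}$. The failure probability therefore exceeds $e^{-am}$ for large $m$, uniformly in $n$. Hence

$$\mathcal R_{n,\delta}\ge(1-\eta)^2(1+\sqrt{2a})\sqrt m,$$

and letting $\eta$ decrease to zero proves the lower bound.

**4. The Gaussian radius.** Take a $(1/a)$-net of the unit sphere in $\mathbb R^m$ with at most $(3a)^m$ points. The spectral norm is at most $(1-3/a)^{-1}$ times the maximum over triples from this net. By (4),

$$\mathcal Q_\delta\le\frac{\sqrt{2m\,(a+3\log(3a))}}{1-3/a}\le\sqrt m\Big(\sqrt{2a}+C\frac{\log a}{\sqrt a}\Big).\qquad∎$$

## 6 CONCLUSION

Knowing the covariance does not always make heavy-tailed mean estimation as accurate as Gaussian mean estimation, even for arbitrarily large samples. The loss comes from having to output one vector. When $L+h=o(n)$, applying Catoni's estimator separately to $e^h$ functionals gives the simultaneous rescaled error $(1+o(1))\sqrt{2L+2h}$. A single vector can be forced to have error nearly $\sqrt{2L}+\sqrt{2h}$. The geometric loss removed in [2] thus returns, for suitable norms, as soon as the dimension is proportional to $L$.

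Two questions remain open. First, fix $\delta$ and let $h\to\infty$ with $h=o(n)$. The proof of Theorem 1 and Theorem 2(a) place the largest value of $\mathcal R_{n,\delta}(T)/\sqrt{2h}$ over $|T|\le e^h$ asymptotically between $\sqrt2$ and $2$. We have not determined the exact value. Second, we do not settle whether the exact Gaussian quantile is attainable in the Euclidean norm when $d\asymp L$.
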